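# Thick Grids and the Subexponential Time Complexity of Sparse CSP

Claude

*Autonomous unpublished manuscript*

## Abstract

Kanj and Szeider asked which bounds on the parameters of a CSP instance allow it to be solved in subexponential time. We ask which *classes of constraint hypergraphs* allow this. Constraints are tables of unbounded arity, and for Boolean CSP subexponential means time $2^{\varepsilon n}|I|^c$ for every $\varepsilon>0$, with $c$ independent of $\varepsilon$.

We answer the question for all *sparse* classes, in which the constraints above some constant arity have total arity $O(n)$. These include all classes of bounded arity, of bounded average degree, or with planar incidence graphs. There is a single obstruction, the *thick grid*: a grid of constraints whose neighbors are joined by linearly many disjoint paths, with bounded congestion.

On every sparse class without thick grids, Boolean CSP is solvable in subexponential time. For bounded average degree this holds over arbitrary domains. The algorithm uses the recent refutation of the Exponential Time Hypothesis as a black box. On every sparse class with thick grids there is no such algorithm, assuming a nonuniform, almost-everywhere form of FPT ≠ W[1]. For classes closed under deleting variables, nonuniform FPT ≠ W[1] suffices.

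## 1 Introduction

An instance of the Constraint Satisfaction Problem (CSP) has $n$ variables over a domain of $d$ values, and constraints that list their allowed tuples. Its hypergraph records which variables occur together. Much is known about the hypergraphs that make CSP tractable. For bounded arity the deciding parameter is treewidth [3], and fixed-parameter tractability in general is governed by submodular width [11].

Kanj and Szeider [7] studied a more modest goal: replacing the factor $d^n$ of exhaustive search by $d^{o(n)}$. They reached it when the number of tuples or the primal treewidth is $o(n)$, and when the number of constraints or the incidence treewidth is $O(1)$. Under the Exponential Time Hypothesis (ETH) they showed that none of these bounds can be relaxed, and that bounding the degree by 2 does not help.

Each of these lower bounds concerns *all* instances that obey a parameter bound, so it does not say which hypergraphs cause the hardness. Moreover, preprints of October 2026 give subexponential algorithms for 3-SAT [1, 13], and Gaspers [2] has extended them to weighted CSP. Even cubic expanders, which have linear treewidth, now admit subexponential algorithms.

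This paper identifies what still stands in the way on sparse hypergraphs. Put a constraint on each node of a $k\times k$ grid, and join neighboring constraints by $t$ paths of variables, all disjoint. Suppose that every constraint of the instance meets only $O(t)$ of the paths. A class *has thick grids* if, for every $k$, this pattern occurs in arbitrarily large members with $t=\Omega_k(n)$. Section 2 gives the exact definitions.

**Results.** Our main result is an algorithm.

1. On every sparse class without thick grids, Boolean CSP is solvable in subexponential time. If the class has bounded average degree, so is CSP over arbitrary domains (Theorem 1).

The proof deletes a small fraction of the variables and condenses the rest into a hypergraph of constant size, the *skeleton*. If the skeleton has large submodular width, we find a thick grid. Otherwise we run Gaspers's algorithm on the small constraints and Marx's algorithm on the skeleton.

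A thick grid can encode Clique, and this yields a dichotomy (Theorem 2).

2. Assume the nonuniform, almost-everywhere form of FPT ≠ W[1]. Then Boolean CSP on a sparse class is solvable in subexponential time if and only if the class has no thick grids. The class need not be computable or closed under any operation.
3. For sparse classes closed under deleting variables, the same holds under nonuniform FPT ≠ W[1].

An assumption of this kind is necessary (Proposition 1).

4. If FPT = W[1], then Boolean CSP is solvable in subexponential time on every sparse class.

We also obtain thresholds of the kind considered in [7] (Theorem 3).

5. Sparse Boolean CSP is solvable in subexponential time if the girth of the incidence graph is $\omega(1)$, the arity is $o(n)$, or the number of tuples is $2^{o(n)}$. All three conditions are tight under nonuniform FPT ≠ W[1].

## 2 Preliminaries

### 2.1 Instances, hypergraphs and thick grids

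An instance $I$ has $n$ variables, a domain of size $d\ge2$, and a set of constraints. Each constraint consists of a sequence of distinct variables and a list of allowed tuples. Every variable occurs in a constraint. We write $|I|$ for the length of $I$, and call $I$ *Boolean* if $d=2$.

The *hypergraph* of $I$ has the variables as vertices and the scopes as edges. We intersect constraints on the same set of variables, so that each edge carries one constraint. For a class $\mathcal H$ of hypergraphs, CSP($\mathcal H$) is the restriction to instances whose hypergraph is in $\mathcal H$.

Two vertices are adjacent in the *primal graph* if they lie in a common edge. Paths, walks, cliques and components refer to this graph, and a path may be a single vertex. A path *meets* an edge if they share a vertex. The *incidence graph* joins each vertex to the edges that contain it. A class is *hereditary* if it is closed under restricting to a vertex set $U$, where the new edges are the nonempty sets $e\cap U$.

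**Definition 1.** An $n$-vertex hypergraph is *$r$-sparse* if $\sum_{e:\,|e|>r}|e|\le rn$. A class is *sparse* if all its members are $r$-sparse for one integer $r$. It has *bounded average degree* if all its members satisfy $\sum_e|e|\le rn$ for one $r$.

Classes of bounded arity are sparse. So are classes with $D$-degenerate incidence graphs, such as planar ones. Indeed, if the $m$ edges of size above $2D$ have total size $\sigma$, then $\sigma\le D(n+m)\le Dn+\sigma/2$.

**Definition 2.** Let $k\ge 2$. A *$k$-grid of thickness $t$ and load $\Lambda$* in a hypergraph $H$ consists of

- an edge $e_u$ of $H$ for every node $u$ of the $k\times k$ grid graph (repetitions are allowed), and
- a *bundle* of $t$ paths from $e_u$ to $e_v$ for every edge $uv$ of the grid graph,

such that all $2k(k-1)t$ paths are pairwise vertex-disjoint and every edge of $H$ meets at most $\Lambda t$ of them.

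A class $\mathcal H$ *has thick grids* if there is an integer $\Lambda$ with the following property. For every $k$ there is $\gamma>0$ such that arbitrarily large members $H\in\mathcal H$ contain a $k$-grid of load $\Lambda$ and thickness at least $\gamma|V(H)|$.

The load condition is essential. For example, an edge that contains all vertices makes CSP trivial, whatever the other edges are.

### 2.2 Submodular width

The *submodular width* $\mathrm{subw}(H)$ is the least $w$ with the following property. For every monotone submodular function $b$ on vertex sets with $b(\emptyset)=0$ and $b(e)\le1$ for all edges $e$, some tree decomposition of the primal graph has $b(X)\le w$ for all bags $X$.

Every clique lies in a bag of every tree decomposition. Adding a clique as a new edge does not increase the submodular width.

For weights $s:E(H)\to\mathbb R_{\ge0}$, the *$s$-length* of a path or walk is the total weight of the edges it meets, each counted once. We use three known results, none of which depends on a complexity assumption.

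**Fact 1** (Marx [11, Theorem 4.1]). For every $w$ there are a constant $c$ and a function $f$ such that instances of submodular width at most $w$ can be decided in time $f(n)|I|^c$.

**Fact 2** (Marx [11, Theorem 5.1]). There is $\lambda\in(0,1]$ such that for every $R$ there is $w$ with the following property. If $\mathrm{subw}(H)>w$, then there are weights $\mu:V(H)\to[0,1]$ with $\mu(e)\le1$ for all edges $e$, and a vertex set $W$ with $\mu(W)\ge R$, such that:

$(*)$ If $A,B\subseteq W$ are disjoint and every path from $A$ to $B$ has $s$-length at least 1, then $\sum_e s(e)\ge\lambda\min\{\mu(A),\mu(B)\}$.

A *fractional edge cover* gives nonnegative weights to the edges so that the edges containing any one vertex have total weight at least 1.

**Fact 3** (Grohe and Marx [4]). An instance whose hypergraph has a fractional edge cover of weight $\rho$ has at most $|I|^\rho$ solutions, and they can be listed in time $|I|^{\rho+O(1)}$.

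### 2.3 Subexponential time

A restriction of CSP is *solvable in subexponential time* if there is a constant $c$ such that, for every $\varepsilon>0$, some algorithm decides all its instances with sufficiently many variables in time $O(d^{\varepsilon n}|I|^c)$. The algorithm and the hidden constant may depend on $\varepsilon$, but $c$ may not. A running time $d^{o(n)}|I|^{O(1)}$ meets this definition, so our lower bounds also exclude the uniform subexponential time of [7].

The lower bounds use one of two assumptions on Boolean circuits that decide whether an $N$-vertex graph has a $k$-clique.

> **Hypothesis 1** (nonuniform FPT ≠ W[1]). There is no $c$ such that $k$-Clique has circuits of size $O(N^c)$ for every fixed $k$.
>
> **Hypothesis 2** (its almost-everywhere form). For every $c$ there is $k$ such that $k$-Clique needs circuits of size above $N^c$ for all sufficiently large $N$.

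We use the second form for arbitrary classes because the sizes of their members may be very far apart.

**Fact 4** (Sparsification Lemma [6]). For all $r$ and $\varepsilon>0$ there is $r'$ with the following property. In time $2^{\varepsilon n}n^{O_r(1)}$, an $r$-CNF formula on $n$ variables can be written as a disjunction of at most $2^{\varepsilon n}$ formulas in $r$-CNF over the same variables, each with at most $r'n$ clauses.

**Fact 5** (Gaspers [2, Theorem 1 and Remark 3]). For every $\eta>0$ there is $K_\eta\ge1$ such that an instance with total arity $\sigma$ and maximum arity $\beta$ can be decided in time $K_\eta^{\beta\log_2 d}\,d^{\eta\sigma}\,|I|^{O(1)}$. The exponent of $|I|$ is an absolute constant.

Gaspers computes weighted sums over any commutative ring. Fact 5 is the case of 0/1 weights modulo a power of two that exceeds $d^n$. Together, Facts 4 and 5 handle instances without large constraints.

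**Lemma 1.** There is a constant $c_0$ such that for all $r$ and $\varepsilon>0$ there is $\gamma_0>0$ with the following property. An instance with at most $n$ variables and arity at most $\gamma_0n$ can be decided in time $O(d^{\varepsilon n}|I|^{c_0})$ if

(i) its total arity is at most $rn$, or

(ii) it is Boolean and its constraints of arity above $r$ have total arity at most $rn$.

*Proof.* For (i), apply Fact 5 with $\eta=\varepsilon/(2r)$, and choose $\gamma_0$ with $K_\eta^{\gamma_0}\le2^{\varepsilon/2}$.

For (ii), write the constraints of arity at most $r$ as an $r$-CNF formula, and apply Fact 4 with $\varepsilon/3$. Adding back the other constraints gives at most $2^{\varepsilon n/3}$ instances of total arity at most $r(r'+1)n$. Apply (i) to them with $\varepsilon/3$, and take $\gamma_0$ accordingly. We may assume $\gamma_0n\ge r$, since otherwise $n$ is bounded. The spare factor $2^{\varepsilon n/3}$ absorbs all polynomials in $n$. ∎

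Some further work is closely related. The encoding of Clique in a grid is due to Grohe, Schwentick and Segoufin [5], see also [3]. Lanzinger proved an excluded-grid theorem for hypergraphs of degree 2 [9]. He also gives the characterization of fixed-parameter tractability by submodular width under FPT ≠ W[1] [10, Theorem 1.4], which Marx had proved under the ETH.

Molter [12] recovers many former ETH lower bounds from FPT ≠ W[1] by encoding a clique in few bits, as we do in Section 5. Koana and Kumabe showed that subexponential time for Set Cover is equivalent to FPT = W[1] (see [8]). None of these results classifies hypergraphs with respect to subexponential time.

## 3 Flows and submodular width

This section shows that large submodular width forces a fractional version of a grid. We need an explicit form in which the load is an absolute constant, so we give a full proof. We do not claim the resulting W[1]-hardness as new [10]. The step from highly connected sets to concurrent flows follows Marx [11], and routing through a random intermediate vertex is the idea of Valiant and Brebner [14].

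Let $S$ be a hypergraph and $\pi$ a probability distribution on its vertices. A *$\pi$-flow* is a probability distribution on paths whose first and last vertices are independent and both distributed as $\pi$. Its *congestion* is the maximum, over all edges $e$, of the probability that the path meets $e$.

Let $\kappa(S)$ be the least congestion over all $\pi$ and all $\pi$-flows. The minimum exists by compactness, and it is positive. We may construct flows from walks, since a walk contains a path with the same ends.

**Lemma 2.** For every $\rho\in(0,1]$ there is $w$ such that $\mathrm{subw}(S)>w$ implies $\kappa(S)\le11\rho$.

*Proof.* By Fact 2 we can choose $w$ so that we obtain $\mu$ and $W$ with $R:=\mu(W)\ge12/(\lambda\rho^2)$. Remove from $W$ the vertices of weight zero. By $(*)$ with $s=0$, the set $W$ lies in one component. Let $\pi(v)=\mu(v)/R$ for $v\in W$.

For a probability distribution $s$ on the edges, let $\mathrm{dist}(x,y)$ be the least $s$-length of a path from $x$ to $y$. This function satisfies the triangle inequality and is at most 1 on $W$. By the minimax theorem, the least congestion of a $\pi$-flow equals
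$$\max_s\ \mathbb E_{x,y\sim\pi}\,\mathrm{dist}(x,y).$$

Fix $s$. Applying $(*)$ to $s/\rho$ shows that if $A,B\subseteq W$ are disjoint and all paths between them have $s$-length at least $\rho$, then
$$\min\{\mu(A),\mu(B)\}\le\frac1{\lambda\rho}\le\frac{\rho R}{12}.\tag{1}$$

Call a vertex *heavy* if the edges containing it have total $s$-weight above $\rho$. Since $\sum_e s(e)\mu(e)\le1$, the heavy vertices have $\mu$-weight at most $1/\rho\le R/2$.

The subgraph induced by the other vertices has a component $U$ with $\mu(U\cap W)\ge R/6$. Otherwise its components could be divided into two groups, each containing weight at least $R/6$ of $W$. Every path between the groups contains a heavy vertex, contradicting (1).

Let $X\subseteq U$ be a maximal set with pairwise distances above $4\rho$. We claim that $|X|\le1/\rho$, and may assume $|X|\ge2$. From each $x\in X$ follow a path inside $U$ towards another member of $X$, and stop as soon as the $s$-length exceeds $\rho$. No vertex of $U$ is heavy, so this segment has $s$-length at most $2\rho$. No edge meets two of the segments, since their starting points would then be at distance at most $4\rho$. As $s$ has total weight 1, the claim follows.

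Every vertex of $U$ is within distance $4\rho$ of $X$. Hence, for some $x_0\in X$, the set $A=\{v\in W:\mathrm{dist}(x_0,v)\le4\rho\}$ has $\mu(A)\ge\rho R/6$. Let $B=\{v\in W:\mathrm{dist}(x_0,v)>5\rho\}$. By (1), $\pi(B)\le\rho/12$. Two vertices of $W\setminus B$ are at distance at most $10\rho$, so the expected distance is at most $10\rho+2\pi(B)\le11\rho$. ∎

The next lemma uses a flow of minimum congestion. Such a flow must have many separate bottlenecks, since otherwise it could be improved by avoiding them. The bottlenecks become the nodes of the grid.

**Lemma 3.** For every $k\ge2$ there is $w(k)$ with the following property. Let $\mathrm{subw}(S)>w(k)$, and let $\mathcal B$ be a set of edges such that every edge of $S$ is contained in the union of at most two members of $\mathcal B$. Then there are edges $e_u\in\mathcal B$ for the nodes of the $k\times k$ grid, and random paths $P_{uv}$ from $e_u$ to $e_v$ for its edges, such that
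$$\sum_{uv}\Pr[P_{uv}\text{ meets }e]\le32\qquad\text{for every edge }e\text{ of }S.$$

*Proof.* By Lemma 2, choose $w(k)$ so that $\kappa:=\kappa(S)\le1/(200k^2)$. Let $f$ be a $\pi$-flow of congestion $\kappa$.

Repeat the following step as long as possible, up to $k^2$ times. Choose an edge of $\mathcal B$ that meets unmarked paths of total probability at least $\kappa/4$, and mark these paths. Each step marks probability at most $\kappa$.

*The process makes $k^2$ steps.* Suppose it stops earlier. Then the marked paths have probability at most $1/200$, and every edge of $S$ meets unmarked paths of probability below $\kappa/2$.

Call a vertex $x$ with $\pi(x)>0$ *good* if a path drawn from $f$ is marked with probability at most $1/10$, both when conditioned to start at $x$ and when conditioned to end at $x$. By Markov's inequality the good vertices have total probability $g\ge9/10$. Let $\pi'$ be $\pi$ conditioned on the good vertices.

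We construct a $\pi'$-flow. Draw $x,y$ independently from $\pi'$, and draw a path from $f$ conditioned to run from $x$ to $y$. If it is unmarked, use it. Otherwise make a detour: draw $z$ from $\pi$, and draw paths $P_1$ from $x$ to $z$ and $P_2$ from $y$ to $z$ according to $f$. Repeat this until both are unmarked, and use $P_1$ followed by the reverse of $P_2$. Each trial succeeds with probability at least $4/5$.

Consider an unmarked path $P$ that starts at a good vertex $x$. It is used directly with probability at most $f(P)/g^2$. A detour with first vertex $x$ is needed with probability at most $\pi(x)/(10g^2)$. Given this, $P_1=P$ has probability at most $\frac54f(P)/\pi(x)$. So $P$ serves as $P_1$ with probability at most $f(P)/(8g^2)$. The same bound holds for $P_2$, by considering detours with last vertex $x$.

Thus $P$ is used with probability at most $\frac54f(P)/g^2\le 1.6f(P)$, and no other paths are used. The new flow has congestion at most $0.8\kappa$, contradicting the choice of $f$.

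*Construction of the grid.* Index the $k^2$ steps by the grid nodes. Let $e_u$ be the edge chosen in step $u$, and $M_u$ the set of paths marked in that step. The sets $M_u$ are disjoint, and $f(M_u)\ge\kappa/4$.

Define a random walk $X_u$ in two parts. First draw a path from $f$ conditioned on $M_u$, and follow it from a vertex of $e_u$ to its last vertex $x_u$. Then follow a new path drawn from $f$ conditioned to start at $x_u$. The last vertex of $X_u$ has distribution $\pi$.

Fix an edge $e$. Summed over $u$, the probabilities that the first part meets $e$ are at most $(4/\kappa)\kappa=4$. Also $\sum_u\Pr[x_u=x]\le4\pi(x)/\kappa$ for every $x$, so the same bound holds for the second parts. Therefore $\sum_u\Pr[X_u\text{ meets }e]\le8$.

For a grid edge $uv$, couple $X_u$ and $X_v$ so that they end at the same vertex. Let $P_{uv}$ be a path from $e_u$ to $e_v$ inside their union. The grid has maximum degree at most 4, which gives the bound 32. ∎

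## 4 Skeletons and the algorithm

We now turn the absence of thick grids into an algorithm. Fix $k\ge2$, $r$ and $\varepsilon\in(0,1)$, and take $\gamma_0$ from Lemma 1. For $i\ge0$ define
$$a_i=2^{\lceil r/\gamma_i\rceil},\qquad \delta_i=\frac{\varepsilon}{a_i^2},\qquad \gamma_{i+1}=\frac{\delta_i^2}{24k^2a_i}.$$
The sequence $\gamma_i$ decreases. Put $\ell=\lceil r/\varepsilon\rceil$ and $\gamma=\gamma_\ell$. Let $H$ be an $r$-sparse hypergraph on $n$ vertices, where $n$ is large in terms of these constants. In particular $\gamma n>r$.

**Three sizes of edges.** By the pigeonhole principle there is $i<\ell$ such that the edges with size in $[\gamma_{i+1}n,\gamma_in)$ have total size at most $\varepsilon n$. Call these edges *medium*, the larger ones *large*, and the smaller ones *small*. There are at most $r/\gamma_i$ large edges. Write $a=a_i$ and $\delta=\delta_i$, and let $Y_0$ be the union of the medium edges.

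**Blocks.** A vertex outside $Y_0$ is *free* if it lies in no large edge. Partition the other vertices outside $Y_0$ according to the set of large edges that contain them. There are at most $a$ parts, and each is a clique. Parts with at least $\delta n$ vertices are *blocks*. Let $Y_1$ be the union of the other parts.

**Links.** A *wire* between distinct blocks $A$ and $B$ is a path from $A$ to $B$ whose inner vertices are free. The blocks are *linked* if there are at least $\delta n$ pairwise disjoint wires between them. If they are not linked, Menger's theorem gives a set of fewer than $\delta n$ vertices that meets all their wires. Let $Y_2$ be the union of these sets over all unlinked pairs, and put $Y=Y_0\cup Y_1\cup Y_2$. Then
$$|Y|\le\varepsilon n+a\delta n+a^2\delta n\le3\varepsilon n.$$

**The skeleton.** For a large edge $e$, let $\hat e$ be the set of blocks contained in $e$. The *skeleton* $S$ has the blocks as vertices. Its edges are the nonempty sets $\hat e$ and the linked pairs. If there are no blocks, we put $\mathrm{subw}(S)=0$. Both $Y$ and $S$ can be computed in polynomial time.

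The size of $S$ may grow as $\varepsilon$ decreases. The point of the next lemma is that its bound on the width does not depend on $\varepsilon$.

**Lemma 4.** If $\mathrm{subw}(S)>w(k)$, then $H$ contains a $k$-grid of load 33 and thickness at least $\gamma n$.

*Proof.* Every block belongs to some $\hat e$, so Lemma 3 applies with the nonempty sets $\hat e$ as $\mathcal B$. We obtain large edges $e_u$ and random paths $P_{uv}$ in $S$ from $\hat e_u$ to $\hat e_v$.

Let $t=\lceil\gamma_{i+1}n\rceil$, so that $\gamma n\le t<2\gamma_{i+1}n$. For each grid edge $uv$ and each path $P$ of $S$, take $\lceil t\Pr[P_{uv}=P]\rceil$ copies of $P$. Then discard copies until exactly $t$ remain for $uv$. The skeleton has at most $(a+1)^a$ paths. Since $n$ is large, every $\hat e$ meets at most $32t+2k^2(a+1)^a\le33t$ copies.

For each link fix a family of at least $\delta n$ disjoint wires. More than $\delta n/2$ of them have at most $2/\delta$ vertices, and we call these *short*.

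We realize the copies in $H$ one at a time. For a copy $A_0,\dots,A_j$, pick an unused vertex in each of its blocks. For each two consecutive blocks that lie in no common large edge, and hence are linked, pick a short wire with no used vertex. One copy uses at most $3a/\delta$ vertices, so all copies together use at most
$$2k^2t\cdot\frac{3a}{\delta}<\frac{\delta n}{2}$$
vertices. An unused vertex or wire is therefore always available.

Blocks are cliques, so the vertices picked for one copy form a connected set. This set contains a path from $A_0\subseteq e_u$ to $A_j\subseteq e_v$. These paths are pairwise disjoint and form the bundles.

It remains to bound the load. A large edge $e$ meets a path only if $\hat e$ meets the corresponding copy, so it meets at most $33t$ paths. A medium edge meets none, because the paths avoid $Y_0$. A small edge has fewer than $t$ vertices. ∎

**Lemma 5.** Let $I$ be an instance with hypergraph $H$ that is Boolean or has total arity at most $rn$. If $\mathrm{subw}(S)\le w$, then $I$ can be decided in time $O(d^{4\varepsilon n}|I|^c)$, where $c$ depends only on $w$.

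*Proof.* Call a set of pairwise linked blocks a *cluster*. The empty set and all singletons are clusters. We first assign a set of blocks $Q(e)$ to every small edge $e$.

- If $e\setminus Y$ has no free vertex, let $Q(e)$ consist of the blocks that meet $e\setminus Y$.
- Otherwise the free vertices of $e\setminus Y$ lie in one component $Z$ of the graph induced by the free vertices outside $Y$. Let $Q(e)$ consist of the blocks $A$ such that $A\setminus Y$ contains a neighbor of $Z$.

In both cases any two blocks of $Q(e)$ are joined by a wire that avoids $Y$. By the choice of $Y_2$ they are linked, so $Q(e)$ is a cluster. The definition also gives:

(a) Every vertex of $e\setminus Y$ is free or lies in a block of $Q(e)$.

(b) Small edges that share a free vertex outside $Y$ have the same cluster.

We try all assignments $\tau$ to $Y$, of which there are at most $d^{3\varepsilon n}$. Discard $\tau$ if some medium or large constraint has no tuple that agrees with it. Otherwise $\tau$ satisfies all medium constraints, and all large constraints with $\hat e=\emptyset$.

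We build an instance $J$ whose variables are the blocks. A value of a block $A$ is an assignment to $A\setminus Y$. For a large edge $e$ we have $e\setminus Y=\bigcup_{A\in\hat e}(A\setminus Y)$. So if $\hat e\neq\emptyset$, the tuples of $e$ that agree with $\tau$ define a constraint $R_e$ on $\hat e$ with at most $|I|$ tuples.

For a cluster $Q$, let $T_Q$ be the set of assignments to the blocks of $Q$ that agree with some tuple of each $R_e$. We claim that $T_Q$ can be listed in time $|I|^{O(w+1)}$.

Let $\mu$ be a nonnegative weighting of $Q$ with $\mu(\hat e\cap Q)\le1$ for all large $e$. The function $X\mapsto\mu(X\cap Q)/2$ is monotone, modular, and at most 1 on every edge of $S$, including the links. Since $Q$ is a clique of $S$, it lies in a bag of every tree decomposition. Hence $\mu(Q)\le2w$. By linear programming duality, the sets $\hat e\cap Q$ fractionally cover $Q$ with weight at most $2w$. The claim follows from Fact 3, applied to the projections of the constraints $R_e$ onto $Q$.

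Let $R_Q$ consist of those members of $T_Q$ that, together with $\tau$, extend to the remaining free variables so as to satisfy all small constraints with $Q(e)=Q$. By (a), testing one member is a CSP on free variables. Its arity is below $\gamma_0n$, and it inherits condition (i) or (ii) of Lemma 1 from $I$. Thus $R_Q$ can be computed in time $O(d^{\varepsilon n}|I|^{O(w+1)})$.

Discard $\tau$ if $R_\emptyset$ is empty. Otherwise let $J$ consist of all constraints $R_e$ and all constraints $R_Q$ with $Q\ne\emptyset$.

A solution of $I$ that extends $\tau$ induces a solution of $J$. Conversely, a solution of $J$ satisfies the large constraints, and for each cluster it has an extension that satisfies the small constraints of that cluster. By (b), these extensions concern disjoint sets of free variables, so they combine to a solution of $I$.

The instance $J$ has at most $a$ variables and length $O(|I|^{O(w+1)})$. Its hypergraph is $S$ with some cliques added as edges, so its submodular width is at most $w$. By Fact 1 it can be decided in time polynomial in $|I|$, with an exponent that depends only on $w$. ∎

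Combining Lemmas 4 and 5, with $\varepsilon/4$ in place of $\varepsilon$, gives the main result.

**Theorem 1.** For every $k\ge2$ there is $c$ such that for all $r$ and $\varepsilon>0$ there is $\gamma>0$ with the following property. Let $I$ be an instance with sufficiently many variables whose hypergraph contains no $k$-grid of load 33 and thickness at least $\gamma n$. If $I$ is Boolean and $r$-sparse, or has total arity at most $rn$, then it can be decided in time $O(d^{\varepsilon n}|I|^c)$.

Consequently, if $\mathcal H$ is sparse and has no thick grids, then Boolean CSP($\mathcal H$) is solvable in subexponential time. If $\mathcal H$ also has bounded average degree, then so is CSP($\mathcal H$).

For the consequence, negate Definition 2 with $\Lambda=33$. This gives one $k$ such that, for every $\gamma>0$, all sufficiently large members of $\mathcal H$ satisfy the assumption.

## 5 Thick grids and Clique

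This section proves the converse. We start with the reduction of [5], carried out bit by bit.

**Lemma 6.** Let $H$ contain a $k$-grid of thickness $t$ and load $\Lambda$, and let $G$ be a graph on $N=2^t$ vertices. There is a Boolean instance $I_G$ with hypergraph $H$ that is satisfiable if and only if $G$ has a $k$-clique. The constraint on an edge that meets $j$ paths has at most $2^j$ tuples.

Suppose further that $H$ is $r$-sparse, that $|V(H)|\le t/\gamma$, and that the instances $I_G$ belong to a restriction of CSP solvable in subexponential time with exponent $c$. Then $k$-Clique on $N$-vertex graphs has circuits of size $O(N^{c'})$. Here $c'$ depends only on $c$ and $\Lambda$, and for fixed $k,r,\gamma$ the hidden constant does not depend on $H$ or $t$.

*Proof.* Identify the vertices of $G$ with $\{0,1\}^t$. The constraint on each edge requires its variables outside the paths to be 0, and its variables on a common path to be equal. Hence every solution is constant along each path, and each bundle spells a vertex of $G$.

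For a grid node $u=(i,j)$, the edge $e_u$ meets all paths of the bundles at $u$. We add three requirements to its constraint:

- The horizontal bundles at $u$ spell a common vertex $x$.
- The vertical bundles at $u$ spell a common vertex $y$.
- If $i=j$ then $x=y$, and otherwise $x$ and $y$ are adjacent.

A solution assigns one vertex to each row and the same vertex to the corresponding column, and these $k$ vertices are pairwise adjacent. Conversely, every $k$-clique gives a solution. The bound on the number of tuples is immediate.

For the second part, let $n=|V(H)|$. Then $t\le n\le(\log_2N)/\gamma$, and $H$ has $O(n^r)$ edges. So $|I_G|=O(N^{\Lambda+1})$, and given $H$ and the grid, $I_G$ can be built in time $O(N^{O(\Lambda)})$. For large $t$, the algorithm for $\varepsilon=\gamma$ decides $I_G$ in time $O(N^{1+(\Lambda+1)c})$. Hard-wire $H$ and the grid, and convert the computation into a circuit. ∎

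In a hereditary class, grids can be thinned to any sufficiently large thickness.

**Lemma 7.** Let $\mathcal H$ be a sparse hereditary class that has thick grids with load $\Lambda$. For every $k$ there is $\gamma'>0$ such that, for every sufficiently large $t'$, some member of $\mathcal H$ with at most $t'/\gamma'$ vertices contains a $k$-grid of thickness $t'$ and load $24\Lambda$.

*Proof.* Let $\mathcal H$ be $r$-sparse, take $\gamma$ for $k$ from Definition 2, and let $t'\ge r$. Choose an $n$-vertex member with a $k$-grid of load $\Lambda$ and thickness $t\ge\max\{\gamma n,2t'\}$.

In each bundle, at least $t/2$ paths have at most $2/\gamma$ vertices. Form from them $t'$ disjoint groups of $\lfloor t/(2t')\rfloor\ge t/(4t')$ paths each. Choose one path from every group, uniformly and independently.

An edge of size at most $r$ meets at most $t'$ chosen paths. Suppose that a larger edge $e$ meets $p_et$ of the original paths. Then $p_e\le\Lambda$, and sparsity gives $\sum_{|e|>r}p_e\le r/\gamma$.

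The number of chosen paths that meet $e$ is a sum of independent indicators with mean at most $4p_et'$. For $j=24\Lambda t'$, using $j!\ge(j/3)^j$, it is at least $j$ with probability at most
$$\frac{(4p_et')^j}{j!}\le\Big(\frac{p_e}{2\Lambda}\Big)^j\le p_e2^{-j}.$$
For large $t'$ these probabilities sum to less than 1, so some choice has load $24\Lambda$.

Restrict the hypergraph to the chosen paths. The result is in $\mathcal H$, contains the grid, and has at most $4k^2t'/\gamma$ vertices. ∎

**Theorem 2.** Let $\mathcal H$ be a sparse class. Assume Hypothesis 2, or assume that $\mathcal H$ is hereditary and Hypothesis 1 holds. Then Boolean CSP($\mathcal H$) is solvable in subexponential time if and only if $\mathcal H$ has no thick grids. If $\mathcal H$ has bounded average degree, the same equivalence holds for CSP($\mathcal H$).

*Proof.* One direction is Theorem 1. For the other, suppose that $\mathcal H$ has thick grids and that its Boolean instances are solvable in subexponential time.

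Lemma 6 gives one $c'$ such that, for every $k$, the $k$-Clique problem has circuits of size $O(N^{c'})$ for infinitely many $N$. This contradicts Hypothesis 2.

If $\mathcal H$ is hereditary, Lemmas 6 and 7 give such circuits for all large powers of two. Padding with isolated vertices gives them for all $N$, contradicting Hypothesis 1. ∎

The next proposition shows that any lower bound for a sparse class implies FPT ≠ W[1]. Its proof merges constraints, as in [7].

**Proposition 1.** If FPT = W[1], then Boolean CSP is solvable in subexponential time on every sparse class.

*Proof.* Suppose $k$-Clique can be decided in time $f(k)N^c$ with $c\ge2$, and let $\varepsilon>0$. As in Lemma 1, reduce the input to at most $2^{\varepsilon n/3}$ instances of total arity $O(n)$.

Put $\beta=\varepsilon/(6c)$. Each of these instances has $O(1)$ constraints of arity above $\beta n$. Pack its other constraints into $O(1)$ groups of total arity at most $2\beta n$, and replace each group by the table of its solutions. A constant number $m$ of constraints remains.

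Form the graph on all tuples in which two tuples are adjacent if they come from different constraints and agree on their common variables. The instance is satisfiable exactly if this graph has an $m$-clique. Building and testing the graph takes time $O(2^{\varepsilon n/3}|I|^{O(c)})$. ∎

## 6 Girth, arity and number of tuples

We finish with three numerical thresholds. For arity and tuples, the upper bounds already follow from Lemma 1.

**Theorem 3.** Fix $r$. Boolean CSP on $r$-sparse instances is solvable in subexponential time under each of the following restrictions:

(a) the incidence graph has girth $\omega(1)$;

(b) the arity is $o(n)$;

(c) the number of tuples is $2^{o(n)}$.

Conversely, assume Hypothesis 1, and fix $g$ and $\alpha>0$. Then Boolean CSP is not solvable in subexponential time on the instances that have degree at most 2, a planar incidence graph of girth at least $g$, arity at most $\alpha n$, and at most $2^{\alpha n}$ tuples.

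*Proof.* For (a), it suffices by Theorem 1 to exclude thick grids. Suppose the class has them with load $\Lambda$. Take $k$ with $2k(k-1)>\Lambda$, and the corresponding $\gamma$. The edges $e_u$ of a $k$-grid are not all equal, since that edge would meet all paths. So $e_u\ne e_v$ for some grid edge $uv$.

In a large member of the class, the bundle of $uv$ contains two paths with at most $2/\gamma$ vertices. They give two paths from $e_u$ to $e_v$ in the incidence graph that have no variable in common. Hence arbitrarily large members have girth at most $8/\gamma$, a contradiction.

Part (b) is Lemma 1. For (c), given $\varepsilon$ and large $n$, at most $r/\gamma_0$ constraints have arity above $\gamma_0n$. Try all $2^{o(n)}$ ways to choose a tuple from each of them. For each consistent choice, substitute the values and apply Lemma 1.

For the lower bound we may assume that $g$ is an integer with $g\ge\max\{2,2/\alpha\}$. For every edge of the $k\times k$ grid take $t$ disjoint paths of $g$ vertices, and make each pair of consecutive vertices an edge. For each node $u$, add the edge $e_u$ that consists of the path ends at $u$.

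This hypergraph has degree 2 and $n=2k(k-1)gt$ vertices, so $\alpha n\ge8t$. Its incidence graph is planar with girth at least $g$, and its arity is at most $4t$. It contains a $k$-grid of thickness $t$ and load 4. For large $t$, the instances of Lemma 6 have at most $k^22^{4t}+2n\le2^{\alpha n}$ tuples. Since every large $t$ is available, a subexponential algorithm would contradict Hypothesis 1 by Lemma 6. ∎

## 7 Conclusion

Under the stated forms of FPT ≠ W[1], thick grids are the only obstruction to subexponential time for sparse Boolean CSP. The table collects the results for this problem.

| Subexponential | Not subexponential | Assumption for the lower bound | Result |
|---|---|---|---|
| no thick grids | thick grids | Hypothesis 2 (Hypothesis 1 if hereditary) | Theorem 2 |
| girth $\omega(1)$ | girth $\ge g$, any fixed $g$ | Hypothesis 1 | Theorem 3 |
| arity $o(n)$ | arity $\le\alpha n$, any fixed $\alpha>0$ | Hypothesis 1 | Theorem 3 |
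| $2^{o(n)}$ tuples | $\le 2^{\alpha n}$ tuples, any fixed $\alpha>0$ | Hypothesis 1 | Theorem 3 |

Sparsity cannot be dropped from Theorem 1 without a breakthrough. The binary encoding of Clique with $k$ color classes of $k$ vertices has about $k\log k$ variables and arity $O(\log k)$, so these hypergraphs have no thick grids. A subexponential algorithm for them would solve that problem in time $O(k^{\varepsilon k})$ for every $\varepsilon>0$, which is not known to be possible (see [12]). It remains open which further obstructions arise in dense classes.
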